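# The Communication Complexity of Distributed Kernel Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel PCA is often needed for data that is spread over many machines and is too large to collect in one place. Balcan, Liang, Song, Woodruff and Xie showed that $s$ workers holding points with $\rho$ nonzero entries can agree on a rank-$k$ solution of relative error $\epsilon$ using $\tilde O(s\rho k/\epsilon+sk^2/\epsilon^3)$ words. Their result covers polynomial kernels and, with an additive error, shift-invariant kernels. How much communication does the problem actually require?

We answer this question up to logarithmic factors. We give an algorithm that works for every positive semidefinite kernel, has no additive error, and communicates
$$\tilde O\Big(s\cdot\min\Big\{\frac{\rho k+\sqrt{\rho}\,k^{3/2}}{\epsilon},\ \frac{\rho k}{\epsilon^2}\Big\}\Big)$$
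words. We prove a matching lower bound for the Gaussian kernel and for polynomial kernels of every fixed degree, valid for any number of rounds and any representation of the output. The algorithm broadcasts a weighted sample, uses it to confine the problem to one window of the spectrum, and then uses it again as a preconditioner inside that window.

## 1 Introduction

Kernel Principal Component Analysis (KPCA) finds the $k$-dimensional subspace of a feature space that best fits a dataset. When the data is stored on many machines, the main cost of this task is often communication. The feature space may have infinite dimension, so a subspace cannot be sent coordinate by coordinate. It is usually described by a set of data points together with a matrix of coefficients, and both must be paid for.

Balcan, Liang, Song, Woodruff and Xie [1] gave an algorithm after which each of $s$ workers holds a $(1+\epsilon)$-approximate subspace. It spends $\tilde O(s\rho k/\epsilon)$ words on data points, where $\rho$ is the number of nonzero entries per point, and $\tilde O(sk^2/\epsilon^3)$ words on finding the coefficients. The lower bounds known for PCA match this only in special cases. Which of the two terms is necessary? Can one algorithm reach the optimal cost for all kernels?

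In this paper we show that the optimal cost per worker is, up to logarithmic factors,
$$
\Psi=\Psi(\rho,k,\epsilon)=
\begin{cases}
\rho k/\epsilon & \text{if } k\le \rho,\\
\sqrt{\rho}\,k^{3/2}/\epsilon & \text{if } \rho\le k\le \rho/\epsilon^2,\\
\rho k/\epsilon^2 & \text{if } k\ge \rho/\epsilon^2.
\end{cases}
$$
So the first term of [1] is necessary, while the second is not. Since $\Psi\le(\rho+k)k/\epsilon$, the factor $1/\epsilon^3$ can always be replaced by $1/\epsilon$. When $k\gg\rho$, the whole algorithm costs less than it would take to broadcast one coefficient matrix of size $(k/\epsilon)\times k$. The upper bound makes no assumption on the kernel, on eigenvalue gaps, or on the condition number.

The linear kernel is a special case. Our results therefore also determine the communication cost of PCA for high dimensional matrices with sparse columns, a problem studied by Boutsidis, Woodruff and Zhong [2].

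**Outline** Section 2 discusses earlier results and Section 3 fixes the model. Section 4 explains the approach and states the theorems. The algorithm is developed in Section 5 and the lower bound in Section 6. Three technical proofs appear in the appendix.

## 2 Related Work

For linear PCA in dimension $d$, the cost is $\tilde\Theta(skd)$ up to an additive $s\cdot\mathrm{poly}(k/\epsilon)$ term [2]. For $\rho$-sparse columns, the same paper proves an upper bound of $O(s\rho k/\epsilon+sk^2/\epsilon^4)$ and a lower bound of $\Omega(s\rho k)$. Its stronger lower bound $\Omega(s\rho k/\epsilon)$ is for column subset selection, where the workers must output actual columns.

Since [1], the main advance for general kernels has been ridge leverage score sampling [3, 4, 5], including a distributed version that merges local samples [6]. Cohen, Musco and Musco [4] show that $\tilde O(k/\epsilon^2)$ weighted points preserve the cost of every rank-$k$ projection. Musco and Musco [5] show, for any kernel, that the span of $\tilde O(k/\epsilon)$ points contains a good solution. The first result gives a protocol by broadcasting the sample. The second gives one by broadcasting the points and then exchanging the covariance matrices of the projected data.

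| Method | Kernels | Cost per worker, up to logarithms |
|---|---|---|
| [1] | polynomial; shift-invariant with additive error | $\rho k/\epsilon+k^2/\epsilon^3$ |
| derived from [5] | all | $\rho k/\epsilon+k^2/\epsilon^2$ |
| derived from [4] | all | $\rho k/\epsilon^2$ |
| lower bound of [2] | linear | $\rho k$ |
| **Theorem 1 (upper bound)** | all | $\Psi$ |
| **Theorem 2 (lower bound)** | Gaussian, polynomial | $\Psi$ |

Better protocols for linear PCA [7, 8] reduce the second row when $s$ is large. However, a general solver for dense data in dimension $k/\epsilon$ needs $\Omega(k^2/\epsilon)$ words per worker [2]. For constant $\rho$ and $\epsilon=1/k$, the bound of [1] is $k^5$ per worker, these combinations give $k^3$ at best, and $\Psi=\Theta(k^{5/2})$.

Several of our tools come from earlier work.

- Sampling at the workers and again at the master follows [2, 6]. Our sampling lemma is a multi-scale form of Theorem 5 of [4].
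- Measuring PCA error after subtracting a threshold from the spectrum follows Reiss and Wahl [9].
- A subsample is used to precondition shift-and-invert iterations in [10, 11], for i.i.d. data.
- Rational approximations of the sign function are used for principal component projection in [12], and inexact Chebyshev recurrences are analyzed in [13].
- One of our two hard instances is a randomly signed version of the standard hard example for column subset selection [14, 2]. Placing all the data on one worker is also an idea from [2].

What is new is the reduction to a spectral window, the tradeoff between sample size and iteration cost that it yields, and the lower bound showing that the best point of this tradeoff is optimal.

## 3 Backgrounds

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. For symmetric $X$ with eigenvalues $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$, let
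$$\mathrm{top}_k(X)=\sum_{j\le k}\lambda_j(X),\qquad \mathrm{tail}(X)=\sum_{j>k}\lambda_j(X).$$
The notation $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$. All projections are orthogonal. By Ky Fan's principle, $\mathrm{top}_k(X)$ is the maximum of $\mathrm{tr}(PX)$ over rank-$k$ projections $P$. Consequently $\sum_i\mathrm{tail}(X_i)\le\mathrm{tail}(\sum_iX_i)$, and
$$\|ZY\|_F^2\le\|Z\|^2\,\mathrm{top}_k(Y^\top Y)\quad\text{whenever }\mathrm{rank}(Z)\le k.\tag{1}$$

**Distributed Model.** Worker $i$ holds the columns of $A^i\in\mathbb R^{d\times n_i}$ and is linked only to a master. The partition of $A=[A^1,\dots,A^s]\in\mathbb R^{d\times n}$ is arbitrary. In a round, the workers write to the master and the master replies. A worker's output is determined by its data, the random coins, and the bits on its link.

A word has $O(\log(ndsk/\epsilon))$ bits, and each entry of $A$ fits in a word. Local computations, including kernel evaluations, are exact, but all messages are finite bit strings. The notation $\tilde O$ hides powers of $\log(sk/\epsilon)$.

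Every point has at most $\rho$ nonzero entries. The theorem in [1] is phrased with the average number of nonzeros. It charges $\rho$ words for each non-uniformly sampled point, however, so it should be read with the maximum. The remark ending Section 6 shows that this reading is necessary.

**Kernel PCA.** Let $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle_{\mathcal H}$ be a positive semidefinite kernel known to all parties, with $\dim\mathcal H>k$. Put
$$M_i=\phi(A^i)\phi(A^i)^\top,\qquad M=\sum_iM_i,\qquad T=\mathrm{tail}(M).$$
The cost of a projection $P$ is $\mathrm{cost}(P)=\|\phi(A)-P\phi(A)\|_F^2=\mathrm{tr}((I-P)M)$. Fix an optimal rank-$k$ projection $P^*$ and let $R^*=I-P^*$, so that $\mathrm{tr}(R^*M)=T$.

**Definition 1** ([1]). $L\in\mathcal H^k$ is a rank-$k$ $(1+\epsilon,\Delta)$-approximation if $L^\top L=I_k$ and $\mathrm{cost}(LL^\top)\le(1+\epsilon)T+\Delta$.

When analyzing the algorithm we restrict $\mathcal H$ to a finite dimensional subspace that contains the data.

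**Matrix Concentration.** We use the intrinsic dimension Bernstein inequality.

**Fact 1** ([15], Theorem 7.3.1). Let $X_j$ be independent, symmetric, mean zero random matrices with $\|X_j\|\le J$ and $\sum_j\mathbb EX_j^2\preceq V$. For $x\ge\|V\|^{1/2}+J/3$,
$$\Pr\Big[\big\|\sum\nolimits_jX_j\big\|\ge x\Big]\le\frac{8\,\mathrm{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+Jx/3}\Big).$$

## 4 Overview

A sample of about $k/\epsilon$ points spans a good subspace, and a sample of about $k/\epsilon^2$ points identifies one. We use a sample size $N$ between these two values and obtain the missing information by interaction.

**Challenges.** There are three obstacles.

**I.** We have no explicit features to sketch, and the workers do not know in advance which scale of the spectrum matters.

**II.** The sample spans about $N$ dimensions. Sending $k$ vectors in this span costs $kN$ words, which may already exceed $\Psi$.

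**III.** The spectrum may be nearly flat around its $k$-th eigenvalue. Power and Krylov iterations then need too many steps.

**Algorithm.** Each obstacle is handled by one step.

**I.** Sampling a Summary. One round of sampling gives all parties an operator $B$ that approximates $M$ at all scales simultaneously (Section 5.1).

**II.** Restricting to a Spectral Window. We accept the eigenvectors of $B$ with eigenvalue well above $\lambda_{k+1}(B)$ and discard those well below it. What remains is a well conditioned problem of dimension $O(D)$, where $D\approx k+T/\lambda_{k+1}(B)$. The summary describes this problem to accuracy $\eta\approx\sqrt{D/N}$ (Section 5.2).

**III.** Refining Inside the Window. The accuracy required is $\gamma\approx\epsilon D/k$. With the summary as a preconditioner, $\tilde O((\eta/\gamma)^2)$ products with blocks of $k$ vectors are enough (Section 5.3).

The last step costs about $kD(\eta/\gamma)^2=k^3/(\epsilon^2N)$ words per worker, so the data-dependent quantity $D$ cancels. Balancing this against the cost $\rho N$ of the sample gives $\Psi$.

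**Main Theoretical Results.**

**Theorem 1.** *Let $\kappa$ be any positive semidefinite kernel and let $0<\epsilon<1$. With probability at least $0.99$, Algorithm 4 leaves every worker with the same rank-$k$ $(1+\epsilon,0)$-approximation.*

1. *It communicates $\tilde O(s\Psi)$ words in $\tilde O(\epsilon^{-1/4})$ rounds.*
2. *A variant with the same guarantee uses two rounds and $\tilde O\big(s\rho k/\epsilon+s\rho^{2/3}(k/\epsilon)^{4/3}\big)$ words.*

Since $\rho^{2/3}(k/\epsilon)^{4/3}\le\rho k/\epsilon+k^2/\epsilon^2$, the two-round variant already improves on [1].

**Theorem 2.** *There are constants $c,\epsilon_0>0$ such that the following holds. Let $\kappa$ be the Gaussian kernel $e^{-\|x-y\|^2/2}$ or the polynomial kernel $\langle x,y\rangle^q$ of a fixed degree $q\ge1$. Let $s,k\ge2$, $\rho\ge3$ and $\epsilon\le\epsilon_0$. For some $d=O(\rho k/\epsilon)$ and $n=O(k/\epsilon^2)$, every protocol in which each worker outputs a rank-$k$ $(1+\epsilon,0)$-approximation with probability at least $2/3$ communicates at least $cs\Psi$ bits in the worst case. This holds with shared randomness and any number of rounds.*

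## 5 Distributed Kernel Principal Component Analysis

Throughout this section, $\epsilon\le10^{-4}$ and $k/\epsilon\le N\le k/\epsilon^2$. We obtain cost $(1+O(\epsilon))T$ and rescale $\epsilon$ at the end.

### 5.1 Sampling a Summary

The later steps need only two properties of the sample.

**Definition 2.** A positive semidefinite operator $B$, with $t=\mathrm{tail}(B)$, is an *$N$-summary* of $M$ if the following hold.

- **P1** (Approximation at All Scales): $\pm(M-B)\preceq\delta B+\frac{t}{\delta N}I$ for every $\delta\in[\sqrt{k/N},1]$.
- **P2** (Small Tail): $t\le\mathrm{tr}(R^*B)\le2T$.

Set $N'=10^4N$, $\zeta=10^{-3}/(s+1)$ and $\beta=c_0(N'/k)\log(N'/\zeta)$, where $c_0$ is a large constant. The procedure **Sample** takes vectors $a_1,\dots,a_{n'}$ and computes
$$\Sigma=\sum_ja_ja_j^\top,\qquad\lambda=\mathrm{tail}(\Sigma)/k,\qquad\ell_j=a_j^\top(\Sigma+\lambda I)^+a_j.$$
Let $p_j$ be the smallest power of two that is at least $\min\{1,\beta\ell_j+1/n'\}$. The procedure keeps each $a_j$ independently with probability $p_j$ and gives it weight $1/p_j$. Write $\tilde\Sigma=\sum_{j\text{ kept}}a_ja_j^\top/p_j$.

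**Lemma 1.** *With probability at least $1-\zeta$, Sample keeps $O(k\beta)$ vectors and satisfies:*

*(a) $\pm(\tilde\Sigma-\Sigma)\preceq\delta\Sigma+\frac{\mathrm{tail}(\Sigma)}{\delta N'}I$ for all $\delta\in[\sqrt{k/N'},1]$;*

*(b) $\mathrm{tr}(R^*\tilde\Sigma)=(1\pm0.1)\,\mathrm{tr}(R^*\Sigma)$.*

The proof is in Appendix B.1. The procedure does not need to know $R^*$.

> **Algorithm 1** Sampling a Summary
> 1. Each worker $i$: run Sample on the columns of $\phi(A^i)$; send the kept points and their weights to the master.
> 2. Master: run Sample on the received feature vectors, each scaled by the square root of its weight; broadcast the kept points $Y$, each with the product $w_y$ of its two weights.
> 3. All parties: set $B=\sum_{y\in Y}w_y\phi(y)\phi(y)^\top$.

**Lemma 2.** *With probability at least $0.999$, Algorithm 1 produces an $N$-summary using one round and $O(s\rho N\log(sN))$ words.*

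*Proof.* Assume that all $s+1$ calls satisfy Lemma 1. The weights are integers at most $n^2$, which gives the communication bound.

Let $M'$ be the sum of the workers' sampled operators. By (b), $\mathrm{tail}(M')\le\mathrm{tr}(R^*M')\le1.1T$ and $0.81T\le\mathrm{tr}(R^*B)\le1.21T$. This proves P2. Summing (a) over the workers gives $\pm(M'-M)\preceq\delta M+\frac T{\delta N'}I$. Adding the master's error, we get
$$\pm(B-M)\preceq3\delta M+\frac{4T}{\delta N'}I,\qquad\sqrt{k/N'}\le\delta\le1.\tag{2}$$

Next we show $T\le5t$. Let $S=\sum_{j=k+1}^{2k}\lambda_j(M)$ and $e=24kT/N'$. Using (2) with $\delta=1/6$,
$$t\ge\sum_{j=k+1}^{2k}\lambda_j(B)\ge\frac S2-e,\qquad t\ge\mathrm{tail}(R^*BR^*)\ge0.81T-\frac{3S}2-e.$$
Three times the first inequality plus the second gives $4t\ge0.81T-4e\ge0.8T$.

For $\delta\le1/6$, (2) implies $M\preceq2B+\frac{8T}{\delta N'}I$. Substituting this back into (2),
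$$\pm(B-M)\preceq6\delta B+\frac{8T}{\delta N'}I\preceq6\delta B+\frac{40t}{\delta N'}I.$$
Replacing $\delta$ by $\delta/6$ proves P1. ∎

### 5.2 Restricting to a Spectral Window

Let $B$ be an $N$-summary. If $t=0$, then $B$ has rank at most $k$ and P1 gives $M\preceq2B$, so a top-$k$ eigenspace of $B$ has cost zero. Assume from now on that $t>0$, and define
$$\mu=\max\{\lambda_{k+1}(B),\,10^4t/N\},\qquad D=\max\{k,\,t/\mu\},\qquad\delta=\sqrt{D/N}.$$
Then $\sqrt{k/N}\le\delta\le1/100$, and P1 becomes
$$\pm(M-B)\preceq K:=\delta\Big(B+\frac tDI\Big),\qquad\text{where }\frac tD=\min\Big\{\frac tk,\mu\Big\}.\tag{3}$$

Let $P_+,P_0,P_-$ be the spectral projections of $B$ for $(4\mu,\infty)$, $[\mu/4,4\mu]$ and $[0,\mu/4)$. We call the range of $P_0$ the *window*. Let $m$ be its dimension and $U$ an orthonormal eigenbasis for it. Put $r=k-\mathrm{rank}(P_+)\ge0$ and
$$G_i=U^\top M_iU/\mu,\qquad G=\sum_iG_i,\qquad\tilde G=U^\top BU/\mu,\qquad\eta=5\delta.$$
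Worker $i$ knows $G_i$, and everyone knows $\tilde G$. At most $4t/\mu$ eigenvalues of $B$ beyond the first $k$ can reach $\mu/4$. Together with (3), this gives
$$\|G-\tilde G\|\le\eta,\qquad\|G\|\le5,\qquad m-r\le4t/\mu,\qquad m\le5D.\tag{4}$$
For a rank-$r$ projection $\Pi$ on $\mathbb R^m$, define $\mathrm{loss}(\Pi)=\mathrm{top}_r(G)-\mathrm{tr}(G\Pi)$.

The next lemma shows that restricting to the window has relative error of order $k/N$. This is the square of the error $\sqrt{k/N}$ guaranteed by cost preservation for a sample of this size.

**Lemma 3.** *Let $B$ be an $N$-summary with $t>0$.*

*(a) If $\mu>\lambda_{k+1}(B)$, a top-$k$ eigenspace of $B$ has cost at most $(1+O(k/N))T$.*

*(b) If $\mu=\lambda_{k+1}(B)$, then $m>r$, and every rank-$r$ projection $\Pi$ on $\mathbb R^m$ satisfies*
$$\mathrm{cost}(P_++U\Pi U^\top)\le(1+300k/N)\,T+\mu\cdot\mathrm{loss}(\Pi).$$

*Proof.* Write $P=P^*$, $R=R^*$, $Q=P_0+P_-$, $E=M-B$ and $\Xi=10kT/N$. By (3), $E=K^{1/2}FK^{1/2}$ for some $F$ with $\|F\|\le1$. The operator $K$ commutes with $P_+,P_0,P_-$, and $\|KQ\|\le5\delta\mu$.

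We first claim that
$$\delta\,\mathrm{top}_k(RQKQR)\le\Xi,\qquad\delta\,\mathrm{top}_k(KP_-)\le\Xi.\tag{5}$$
If $D=t/\mu$, both quantities are at most $5k\delta^2\mu=5kt/N\le\Xi$. Otherwise $D=k>t/\mu$. Then $\delta^2=k/N$, and $\mu=\lambda_{k+1}(B)$ because $N\ge10^4k$. The two quantities are at most $\delta^2(\mathrm{tr}(RB)+t)$ and $\delta^2(\mathrm{tr}(BP_-)+t)$. Here $\mathrm{tr}(BP_-)\le t$, so P2 bounds both by $4kT/N$. This proves (5).

Fix $\theta\in[\mu/2,2\mu]$ and let $X=M-\theta I$. By (3) and $\delta\le1/100$,
$$P_+XP_+\succeq\tfrac13BP_+,\qquad P_-XP_-\preceq-\tfrac\mu5P_-.\tag{6}$$
With respect to $P_+,P_0,P_-$, the off-diagonal blocks of $X$ are those of $E$. Expanding in blocks and using $\mathrm{tr}(P_+EQ)=0$, we obtain
$$\mathrm{tr}(XP)=\mathrm{tr}(P_+X)+\mathrm{tr}(P_0XP_0P)+T_1+T_2,$$
where
$$T_1=-\mathrm{tr}(P_+XP_+R)-2\,\mathrm{tr}(P_+EQR),\qquad T_2=\mathrm{tr}(P_-XP_-P)+2\,\mathrm{tr}(P_0EP_-P).$$

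To bound $T_1$, let $u^2=\mathrm{tr}(BP_+R)$. We have $KP_+\preceq\frac54\delta BP_+$ and $\mathrm{rank}(P_+F)\le k$. By Cauchy–Schwarz, (1) and (5),
$$|\mathrm{tr}(P_+EQR)|\le\|RP_+K^{1/2}\|_F\,\|P_+FK^{1/2}QR\|_F\le u\sqrt{5\Xi/4}.$$
With (6), this gives $T_1\le-u^2/3+2u\sqrt{5\Xi/4}\le4\Xi$.

To bound $T_2$, let $v=\|P_-P\|_F$. The operator $PP_0K^{1/2}F$ has rank at most $k$ and norm at most $\sqrt{5\delta\mu}$. By (1) and (5),
$$|\mathrm{tr}(P_0EP_-P)|\le\|PP_0K^{1/2}FK^{1/2}P_-\|_F\,v\le v\sqrt{5\mu\Xi}.$$
With (6), this gives $T_2\le-\mu v^2/5+2v\sqrt{5\mu\Xi}\le25\Xi$.

Since $\mathrm{top}_k(M)=k\theta+\mathrm{tr}(XP)$, we conclude that
$$\mathrm{top}_k(M)\le\mathrm{tr}(P_+M)+\big[r\theta+\mathrm{tr}(P_0XP_0P)\big]+300kT/N.\tag{7}$$

For (a), take $\theta=\mu=10^4t/N$. By (4), the bracket is at most $6k\mu=O(kT/N)$. Thus $P_+$ alone has the stated cost, and every top-$k$ eigenspace of $B$ contains its range.

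For (b), the eigenvalue $\lambda_{k+1}(B)$ lies in the window, so $m>r$ and $\lambda_{r+1}(\tilde G)=1$. Take $\theta=\mu\lambda_{r+1}(G)$, which lies in $[\mu/2,2\mu]$ by (4). Since $0\preceq U^\top PU\preceq I$, the trace in the bracket is at most the sum of the positive eigenvalues of $\mu G-\theta I$. Hence the bracket is at most $\mu\,\mathrm{top}_r(G)$, and (b) follows from (7). ∎

### 5.3 Refining Inside the Window

This subsection uses only the following assumptions. Worker $i$ holds an $m\times m$ matrix $G_i\succeq0$, and $G=\sum_iG_i$ has norm at most $5$. The master holds a symmetric $\tilde G$ with $\|G-\tilde G\|\le\eta$. The parameters satisfy $1\le r<m$ and $0<\gamma\le\eta\le1$. Write $\Lambda=\log(2m/\gamma)$.

In a *distributed product*, the master broadcasts a rounded $m\times r$ matrix $V$ and each worker returns a rounded $G_iV$. If $\|V\|\le(m/\gamma)^{O(1)}$, the master learns $GV$ to within any fixed power of $\gamma/m$. This takes $O(smr)$ numbers of $O(\log(sm/\gamma))$ bits each.

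We run subspace iteration with a filter that changes quickly near a threshold. Let $a_\ell=2^\ell\gamma$ for $0\le\ell\le\lceil\log_2(7/\gamma)\rceil$, and define
$$h(x)=\sum_\ell\frac{a_\ell x}{x^2+a_\ell^2},\qquad f(x)=1+\frac{h(x)}8.$$
The function $h$ is odd and has the sign of $x$. Each term has absolute value at most $\min\{|x|/a_\ell,a_\ell/|x|\}$, and a term with $a_\ell\le x\le2a_\ell$ is at least $2/5$. Therefore
$$|h(x)|\le\min\{4,\,2|x|/\gamma\}\ \text{ for all }x,\qquad h(x)\ge2/5\ \text{ for }\gamma\le x\le7.\tag{8}$$
In particular $1/2\le f\le3/2$. Knowing $\tilde G$ makes the filter cheap to apply, as the next lemma shows. Its proof is in Appendix B.2.

**Lemma 4.** *Let $|\theta|\le7$, let $w=O(\Lambda)$ be a positive integer, and let the master hold $V\in\mathbb R^{m\times r}$ with $\|V\|\le(m/\gamma)^{O(1)}$. For any constant $c$, the master can compute $f(G-\theta I)^wV$ to within $(\gamma/m)^c$ using $O((\eta/\gamma)\Lambda^3)$ distributed products.*

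> **Algorithm 2** Preconditioned Refinement
> 1. Master: draw a standard Gaussian $\Omega\in\mathbb R^{m\times r}$. Let $w$ be a sufficiently large constant multiple of $\Lambda$, rounded up.
> 2. In parallel, for each multiple $\theta$ of $\gamma/20$ within distance $\eta$ of $\lambda_r(\tilde G)$: compute a rounded approximation $\hat V_\theta$ of $V_\theta=f(G-\theta I)^w\Omega$. Let $\hat\Pi_\theta$ be the projection onto its column span.
> 3. Estimate each $\mathrm{tr}(G\hat\Pi_\theta)$ to within $\gamma/4$ by one more distributed product.
> 4. Master: broadcast the $\hat V_\theta$ with the largest estimate. All parties output $\hat\Pi_\theta$.

**Lemma 5.** *With probability at least $0.999$, Algorithm 2 outputs a rank-$r$ projection of loss at most $5r\gamma$. It sends $O(smr(\eta/\gamma)^2\Lambda^3)$ numbers of $O(\log(sm/\gamma))$ bits in $O((\eta/\gamma)\Lambda^3)$ rounds.*

*Proof.* There are $O(\eta/\gamma)$ thresholds, so the costs follow from Lemma 4.

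Work in an eigenbasis of $G$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Split $\Omega$ into its first $r$ rows $\Omega_1$ and the remaining rows $\Omega_2$. With probability $0.999$ we have $\|\Omega\|=O(m)$ and $\|\Omega_1^{-1}\|=O(m^2)$. The first bound follows from Markov's inequality. For the second, each row of $\Omega_1^{-1}$ has norm distributed as the reciprocal of the absolute value of a standard Gaussian, and we take a union bound. Assume both bounds hold.

By Weyl's inequality, some threshold satisfies $|\theta-\lambda_r|\le\gamma/20$. Fix it and put $f_j=f(\lambda_j-\theta)$. By (8):

- For $i\le r$ we have $f_i\ge79/80$. If $\lambda_i\ge\theta+\gamma$, then $f_i\ge84/80$. Call such an $i$ *high*.
- For $j>r$ we have $f_j\le81/80$. If $\lambda_j\le\theta-\gamma$, then $f_j\le76/80$. Call such a $j$ *low*.

The column span of $V_\theta$ is that of $\binom IZ$, where $Z_{ji}=(f_j/f_i)^w(\Omega_2\Omega_1^{-1})_{ji}$. If $i$ is high or $j$ is low, then $f_j/f_i\le0.97$. By the choice of $w$, every high column and every low row of $Z$ has squared norm at most $\gamma/(5m)$.

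Let $\Pi$ be the projection onto this span. The vector $(e_i,Ze_i)$ lies in the span, and $(-Z^\top e_j,e_j)$ is orthogonal to it. So $1-\Pi_{ii}\le\gamma/(5m)$ for high $i$, and $\Pi_{jj}\le\gamma/(5m)$ for low $j$. Since $\sum_{i\le r}(1-\Pi_{ii})=\sum_{j>r}\Pi_{jj}\le r$,
$$\mathrm{loss}(\Pi)=\sum_{i\le r}(\lambda_i-\lambda_r)(1-\Pi_{ii})+\sum_{j>r}(\lambda_r-\lambda_j)\Pi_{jj}\le\gamma+2.1\,r\gamma.$$
Here the high and low indices contribute at most $\gamma$ in total, and every other eigenvalue is within $1.05\gamma$ of $\lambda_r$.

It remains to account for rounding. For every threshold,
$$\sigma_{\min}(V_\theta)\ge2^{-w}/\|\Omega_1^{-1}\|\ge(\gamma/m)^{O(1)}.$$
By Lemma 4 we can ensure $\|\hat V_\theta-V_\theta\|\le(\gamma/10)\sigma_{\min}(V_\theta)$. Then $\hat V_\theta$ has rank $r$, and the projections onto the two spans differ by at most $\gamma/10$ in norm. Their losses therefore differ by at most $5\cdot2r\cdot\gamma/10=r\gamma$. The selection in step 4 adds at most $\gamma/2$. The total is at most $5r\gamma$. ∎

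### 5.4 Computing an Approximation

Let $\Gamma=k^3/(\epsilon^2N)$, and note that $\Gamma\ge k^2$. Every party can compute $D$ from the summary, so all agree on which of the following cases applies.

> **Algorithm 3** Computing an Approximation
> 1. If $t=0$, or $\mu>\lambda_{k+1}(B)$, or $r=0$, or $D\ge\Gamma/k$: output a top-$k$ eigenbasis of $B$ and stop.
> 2. If $D\le\sqrt\Gamma$: each worker sends $G_i$ with entries rounded to within $\epsilon/(skm)$, and the master broadcasts the sum. Let $\Pi$ project onto a top-$r$ eigenspace of this sum.
> 3. If $D>\sqrt\Gamma$: obtain $\Pi$ from Algorithm 2 with $\gamma=\epsilon D/k$.
> 4. Output an orthonormal basis $L$ for the range of $P_++U\Pi U^\top$.

**Lemma 6.** *Given an $N$-summary, Algorithm 3 outputs a subspace of cost $(1+O(\epsilon))T$ with probability at least $0.999$. It uses $\tilde O(s\Gamma)$ words and $\tilde O(\epsilon^{-1/4})$ rounds. If $N=k/\epsilon^2$, it communicates nothing.*

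*Proof.* Since $k/N\le\epsilon$, Section 5.2 covers the first three conditions of step 1. In all other cases, Lemma 3(b) and P2 reduce the claim to $\mu\cdot\mathrm{loss}(\Pi)=O(\epsilon t)$.

*Step 1 with $D\ge\Gamma/k$.* The output corresponds to a top-$r$ projection $\Pi$ of $\tilde G$. Let $\Pi^*$ be a top-$r$ projection of $G$. By (4),
$$\mathrm{loss}(\Pi)\le\mathrm{tr}\big((G-\tilde G)(\Pi^*-\Pi)\big)\le2\eta\min\{r,m-r\}\le8\eta\min\{k,t/\mu\}=\frac{8\eta kt}{\mu D}.$$
Hence $\mu\cdot\mathrm{loss}(\Pi)\le40kt/\sqrt{DN}\le40\epsilon t$. If $N=k/\epsilon^2$, then $\Gamma/k=k\le D$, so the algorithm always stops in step 1.

*Step 2.* The rounded sum is within $\epsilon/k$ of $G$ in norm, so the loss is at most $2\epsilon$. Also $\mu=\lambda_{k+1}(B)\le t$. The step takes one round and $O(sm^2)=O(s\Gamma)$ words.

*Step 3.* Now $k\le\sqrt\Gamma<D<\Gamma/k$, so $D=t/\mu$. Moreover,
$$\Big(\frac\eta\gamma\Big)^2=\frac{25\,\Gamma}{kD},\qquad\text{and}\qquad1<\frac{\Gamma}{kD}<\frac{\sqrt\Gamma}k\le\epsilon^{-1/2}.$$
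Thus $\epsilon\le\gamma\le\eta$, and Lemma 5 gives $\mu\cdot\mathrm{loss}(\Pi)\le5\mu k\gamma=5\epsilon t$. The number of words is $\tilde O(s\cdot Dk\cdot\Gamma/(kD))=\tilde O(s\Gamma)$, and the number of rounds is $\tilde O(\eta/\gamma)=\tilde O(\epsilon^{-1/4})$. ∎

### 5.5 Overall Algorithm

> **Algorithm 4** Distributed Kernel PCA
> 1. Divide $\epsilon$ by a sufficiently large absolute constant.
> 2. Set $N=\frac k\epsilon\min\big\{\max\{1,\sqrt{k/\rho}\},\,1/\epsilon\big\}$.
> 3. Run Algorithm 1 and then Algorithm 3.

*Proof of Theorem 1.* Correctness and the number of rounds follow from Lemmas 2 and 6. We abort if a sample exceeds its size bound, so the communication bound holds on every run. Algorithm 1 uses $\tilde O(s\rho N)=\tilde O(s\Psi)$ words. If $N=k/\epsilon^2$, nothing else is sent. Otherwise $N\ge(k/\epsilon)\sqrt{k/\rho}$, which is equivalent to $\Gamma\le\rho N$. This proves part 1.

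For part 2, use step 2 of Algorithm 3 whenever step 1 does not apply. Its accuracy does not depend on the condition $D\le\sqrt\Gamma$. Since $D<\Gamma/k$, it costs $O(s\Gamma^2/k^2)=O(sk^4/(\epsilon^4N^2))$ words. Take
$$N=\min\Big\{k/\epsilon^2,\ \max\big\{k/\epsilon,\ (k/\epsilon)^{4/3}\rho^{-1/3}\big\}\Big\}.$$
Either step 1 always applies, or $k^4/(\epsilon^4N^2)\le\rho N$. In both cases the total is $\tilde O(s\rho N)$ words in at most two rounds. ∎

The output is represented by $\tilde O(N)$ data points. To keep the representation as small as in [1], one can choose $N=k/\epsilon$, at a cost of $\tilde O(s(\rho+k)k/\epsilon)$ words.

## 6 Lower Bound

We construct a random dataset such that any fixed subspace is a good solution with probability only $e^{-\Omega(\Psi)}$. A worker without data must then receive $\Omega(\Psi)$ bits. We begin with the linear kernel, and we allow fractional projections so that the result transfers to other kernels.

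**Lemma 7.** *Let $k\ge1$, $\rho\ge2$ and $\epsilon\le10^{-8}$. There is a distribution on lists of $n=O(k/\epsilon^2)$ points $x_j\in\mathbb R^d$, with $d=O(\rho k/\epsilon)$, and an event $\mathcal E$ of probability at least $0.9$, such that the following hold for $\Sigma=\sum_jx_jx_j^\top$.*

1. *Each point has at most $\rho$ nonzero entries. They are signed powers of two of magnitude at least $d^{-1/2}$. All points have the same fixed norm, which is at most $\sqrt2$.*
2. *$\mathrm{tail}(\Sigma)\ge1$.*
3. *For every fixed $P$ with $0\preceq P\preceq I$ and $\mathrm{tr}P\le k$,*
$$\Pr\big[\mathcal E\text{ and }\mathrm{tr}((I-P)\Sigma)\le(1+2\epsilon)\,\mathrm{tail}(\Sigma)\big]\le e^{-\Omega(\Psi(\rho,k,\epsilon))}.$$

The proof is in Appendix B.3. In the construction, a few "head" coordinates are coupled to many "tail" coordinates through $\Omega(\Psi)$ random signs, and every good solution must correlate with these signs.

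*Proof of Theorem 2.* Apply Lemma 7 with rank $k-1$ and sparsity $\rho-1$, which changes $\Psi$ by a factor of at most $4$. Let $T'=\sum_{j\ge k}\lambda_j(\Sigma)\ge1$.

*Embedding the instance.* Let $\alpha$ be a small power of two. For the Gaussian kernel use the $2n$ points $\pm\alpha x_j$, and put $\omega=\alpha$. For the polynomial kernel use the points $(1,\pm\alpha x_j)$, and put $\omega=\sqrt q\,\alpha$. Choose the largest $\alpha$ with $\omega\le\epsilon/(30\sqrt n)$. All entries then fit in a word.

Up to a fixed isometry, the two feature maps are
$$y\mapsto e^{-\|y\|^2/2}\bigoplus_{i\ge0}\frac{y^{\otimes i}}{\sqrt{i!}},\qquad(1,y)\mapsto\bigoplus_{i=0}^q\binom qi^{1/2}y^{\otimes i}.$$
Dividing all features by one scalar does not affect relative error. Since the $x_j$ have equal norms, we may take the features to be
$$(1/\omega,\ \pm x_j,\ \psi_j^\pm)\in\mathbb R\oplus\mathbb R^d\oplus\mathcal H',\qquad\|\psi_j^\pm\|^2\le\sum_{i\ge2}\frac{\omega^{2i-2}2^i}{i!}\le9\omega^2.$$
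This decomposition does not depend on the random input.

Let $\Phi$ be the matrix of these features divided by $\sqrt2$. Let $\Phi_0$ be the same matrix with the $\mathcal H'$ components set to zero. Then
$$\|\Phi-\Phi_0\|_F\le\frac\epsilon{10}\sqrt{T'},\qquad\Phi_0\Phi_0^\top=(n/\omega^2)\oplus\Sigma\oplus0.$$
The optimal rank-$k$ cost for $\Phi$ is therefore at most $(1+\epsilon/10)^2T'$. If $\Pi$ is a $(1+\epsilon)$-approximate rank-$k$ projection for $\Phi$, the triangle inequality gives
$$\|(I-\Pi)\Phi_0\|_F^2\le\Big(\sqrt{1+\epsilon}\,\big(1+\tfrac\epsilon{10}\big)+\tfrac\epsilon{10}\Big)^2T'\le(1+2\epsilon)T'.$$

Let $1-z$ be the diagonal entry of $\Pi$ on the first summand, and let $P'$ be its diagonal block on $\mathbb R^d$. Then $\mathrm{tr}P'\le k-1+z$. Set $P=\frac{k-1}{k-1+z}P'$. This matrix depends only on $\Pi$, and it satisfies $0\preceq P\preceq I$, $\mathrm{tr}P\le k-1$ and $\mathrm{tr}(P'-P)\le z$. Since $\|\Sigma\|\le2n\le n/\omega^2$,
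$$\mathrm{tr}((I-P)\Sigma)\le\mathrm{tr}((I-P')\Sigma)+zn/\omega^2=\|(I-\Pi)\Phi_0\|_F^2\le(1+2\epsilon)T'.$$
By Lemma 7, for each fixed $\Pi$, the probability that $\mathcal E$ holds and $\Pi$ is a correct output is $e^{-\Omega(\Psi)}$.

*Counting transcripts.* Give all the data to worker 1, and suppose that the protocol sends at most $b$ bits. Some other worker exchanges at most $b/(s-1)$ bits in expectation, and hence at most $b'=10b/(s-1)$ bits with probability at least $0.9$. Once the coins are fixed, transcripts of this length lead to at most $2^{b'+1}$ different outputs at that worker. The coins are independent of the data, so
$$\tfrac23\le0.1+0.1+2^{b'+1}e^{-\Omega(\Psi)}.$$
Since $\Psi\ge1/\epsilon_0$, a small enough $\epsilon_0$ gives $b'=\Omega(\Psi)$. Thus $b=\Omega(s\Psi)$. ∎

**Remark.** For a polynomial kernel, appending $2n\rho$ zero vectors to this instance leaves the problem unchanged and makes the average number of nonzeros at most one. With $s,k,\epsilon$ fixed, the instance still needs $\Omega(\rho)$ bits, while a word has $O(\log\rho)$ bits. So neither Theorem 1 nor the bound of [1] can hold with the average sparsity in place of the maximum.

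## 7 Conclusion

Up to logarithmic factors, distributed kernel PCA with relative error $\epsilon$ has communication complexity $s\Psi(\rho,k,\epsilon)$. One algorithm attains this bound for every kernel, and no algorithm does better for Gaussian or polynomial kernels.

The lower bound uses sparse points in high dimension, and it requires every worker to hold the answer, as in [1]. It does not exclude savings for a particular kernel in low dimension, or when only the master needs the answer. We have not optimized local running time. We also leave open whether the optimal communication can always be reached in a constant number of rounds.

## A Remark on Implementing the Algorithms with Kernel Evaluations

No step needs explicit features. If $\mathcal K$ is the Gram matrix of the input to Sample, then $\mathrm{tail}(\Sigma)=\mathrm{tail}(\mathcal K)$, and the scores $\ell_j$ are the diagonal entries of $\mathcal K(\mathcal K+\lambda I)^+$.

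Write $B=\Phi\Phi^\top$ with $\Phi=\phi(Y)\,\mathrm{diag}(\sqrt{w_y})$. An eigenpair $(b,v)$ of $\Phi^\top\Phi$ with $b>0$ gives the eigenvector $\Phi v/\sqrt b$ of $B$. Thus $U^\top\phi(A^i)$, and hence $G_i$, can be computed from the kernel values between $Y$ and $A^i$. All parties choose bases by the same deterministic rule.

The output has the form $L=\phi(Y)C$, and each worker computes $C$ locally. If the data has rank below $k$, the basis is completed by a fixed rule. Apart from data points and integer weights, the only numbers sent belong to the normalized window problem. This is why the word size does not depend on the conditioning of the kernel matrix.

## B Additional Proofs

### B.1 Sampling at All Scales

*Proof of Lemma 1.* We may assume $\Sigma\ne0$. For part (a) we work in the range of $\Sigma$, which also covers the case $\lambda=0$.

*Size.* We have $\sum_j\ell_j=\mathrm{tr}(\Sigma(\Sigma+\lambda I)^+)\le2k$, because the first $k$ eigenvalues contribute at most $k$ and so do the rest. Hence $\sum_jp_j\le4k\beta+2$. By a Chernoff bound, $O(k\beta)$ vectors are kept with probability at least $1-\zeta/3$.

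*Part (a).* Fix $\delta\in[\sqrt{k/N'},1]$. Put $\alpha=k/(\delta^2N')\le1$ and $y_j=(\Sigma+\alpha\lambda I)^{-1/2}a_j$. Since $\Sigma+\alpha\lambda I\succeq\alpha(\Sigma+\lambda I)$, we have $\|y_j\|^2\le\ell_j/\alpha$.

Let $\chi_j$ indicate that $a_j$ is kept, and set $X_j=(\chi_j/p_j-1)y_jy_j^\top$. If $p_j=1$, then $X_j=0$. Otherwise $p_j\ge\beta\ell_j$. So for any unit vector $e$,
$$\|X_j\|\le J:=\frac1{\alpha\beta}=\frac{\delta^2}{c_0\log(N'/\zeta)},\qquad\sum_j\mathbb EX_j^2\preceq V:=J\Big(\sum_jy_jy_j^\top+ee^\top\Big).$$
Here $J\le\|V\|\le2J$ and $\mathrm{tr}V\le J(2k/\alpha+1)\le3N'J$. Apply Fact 1 with $x=\delta/2$. Except with probability $24N'e^{-\delta^2/(18J)}$,
$$\pm(\tilde\Sigma-\Sigma)\preceq\frac\delta2(\Sigma+\alpha\lambda I)=\frac12\Big(\delta\Sigma+\frac{\mathrm{tail}(\Sigma)}{\delta N'}I\Big).$$
For large $c_0$, this holds simultaneously for all $\delta=2^i\sqrt{k/N'}\le1$, $i\ge0$, with probability at least $1-\zeta/3$. Every other admissible $\delta$ is within a factor of two of one of these values, and the leading $1/2$ absorbs that factor.

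*Part (b).* We have $a_ja_j^\top\preceq\ell_j(\Sigma+\lambda I)$ and $\lambda\le\mathrm{tail}(\Sigma)\le\mathrm{tr}(R^*\Sigma)$. Therefore
$$\|R^*a_j\|^2\le\ell_j\big(\|R^*\Sigma R^*\|+\lambda\big)\le2\ell_j\,\mathrm{tr}(R^*\Sigma).$$
Thus $\mathrm{tr}(R^*\tilde\Sigma)$ is a sum of independent nonnegative terms with total mean $\mathrm{tr}(R^*\Sigma)$, and each nonconstant term is at most $2\,\mathrm{tr}(R^*\Sigma)/\beta$. The scalar Bernstein inequality bounds the failure probability by $2e^{-\Omega(\beta)}\le\zeta/3$. ∎

### B.2 Applying the Filter

*Proof of Lemma 4.* Let $X=G-\theta I$ and $\tilde X=\tilde G-\theta I$. We first show how to apply $(X^2+a^2I)^{-1}$ for $a=a_\ell\ge\gamma$.

The master knows $H=\tilde X^2+(\eta^2+a^2)I$. Since $\|X-\tilde X\|\le\eta$, we have $X^2\preceq2\tilde X^2+2\eta^2I$ and $\tilde X^2\preceq2X^2+2\eta^2I$. Hence
$$X^2+a^2I\preceq2H,\qquad H\preceq4(\eta/\gamma)^2(X^2+a^2I).$$
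Define
$$S=\tfrac12H^{-1/2}(X^2+a^2I)H^{-1/2},\qquad z=1-\frac\gamma{3\eta},\qquad Z=\frac{(1+z^2)I-S}{2z}.$$
Then $(1-z)^2I\preceq S\preceq I$, so $\|Z\|\le1$.

Let $\mathcal U_j$ be the Chebyshev polynomials of the second kind. They satisfy $\|\mathcal U_j(Z)\|\le j+1$, and their generating function gives
$$S^{-1}=(I-2zZ+z^2I)^{-1}=\sum_{j\ge0}z^j\,\mathcal U_j(Z).$$
Truncating after $j_0=O((\eta/\gamma)\Lambda)$ terms leaves an error below any prescribed fixed power of $\gamma/m$.

To apply the truncated series to a matrix $V_0$, set $V_{-1}=0$ and compute
$$V_{j+1}=2ZV_j-V_{j-1}+E_j.$$
Each step takes two distributed products, and $E_j$ is the rounding error they cause. By induction,
$$V_j=\mathcal U_j(Z)V_0+\sum_{i<j}\mathcal U_{j-1-i}(Z)E_i.$$
So the error in $V_j$ is at most $j^2\max_i\|E_i\|$. Also $\|H^{-1/2}\|\le1/\gamma$ and $\|X\|\le12$. It follows that all intermediate matrices have norm $(m/\gamma)^{O(1)}$, and that the error of a distributed product is amplified by at most $(m/\gamma)^{O(1)}$. We can therefore apply
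$$(X^2+a^2I)^{-1}=\tfrac12H^{-1/2}S^{-1}H^{-1/2}$$
to within any fixed power of $\gamma/m$, using $O((\eta/\gamma)\Lambda)$ products.

One application of $f(X)$ takes $O(\Lambda)$ such solves and one further multiplication by $X$. Since $\|f(X)\|\le3/2$, repeating this $w=O(\Lambda)$ times increases norms and errors by another factor of $(m/\gamma)^{O(1)}$. Choosing the precision of the products accordingly proves the lemma. ∎

### B.3 The Hard Distribution

*Proof of Lemma 7.* The symbols introduced here are local to this proof. Let $p$ be the largest power of $4$ with $p\le\rho-1$, so that $p\ge\rho/8$. Call $P$ *good* if $0\preceq P\preceq I$, $\mathrm{tr}P\le k$ and
$$\mathrm{tr}(P\Sigma)\ge\mathrm{top}_k(\Sigma)-2\epsilon\,\mathrm{tail}(\Sigma).$$
This is the condition in item 3.

We give two constructions. In both, the coordinates are divided into head and tail coordinates. The head–tail block $C$ of $\Sigma$ has $F=\Omega(\Psi)$ nonzero entries, in fixed positions, with a common fixed magnitude and independent uniform signs. Put $\hat C=\begin{pmatrix}0&C\\C^\top&0\end{pmatrix}$. We will show that on $\mathcal E$ every good $P$ satisfies
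$$\mathrm{tr}(P\hat C)\ge\tfrac12\sqrt k\,\|C\|_F.\tag{9}$$

This implies item 3. For fixed $P$, the left side of (9) is a sum of independent signs whose squared coefficients add up to at most $2\|P\|_F^2\|C\|_F^2/F\le2k\|C\|_F^2/F$. By Hoeffding's inequality, (9) has probability at most $e^{-F/16}$.

**Case $k<p$.** Let $D$ be the largest power of $4$ with $D\le1/(4\epsilon)$. Take head coordinates $e_1,\dots,e_k$. For each $u\in[k]$ and $v\in[D]$, let $\sigma_{uv}$ be a random sign vector on its own block of $p$ tail coordinates. The points are
$$x_{uv}=e_u/\sqrt D+\sigma_{uv}/\sqrt p.$$
Here $n=kD$ and $d=k+kDp$, and item 1 is immediate. Moreover $\|C\|_F^2=k$ and $F=kDp=\Omega(\rho k/\epsilon)=\Omega(\Psi)$.

The Gram matrix consists of $k$ diagonal blocks $I_D+\mathbf 1\mathbf 1^\top/D$. Hence $\mathrm{top}_k(\Sigma)=2k$ and $\mathrm{tail}(\Sigma)=k(D-1)\ge1$. A good $P$ therefore has $\mathrm{tr}(P\Sigma)\ge3k/2$.

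The head block of $\Sigma$ is the identity and its tail block is a projection, so $\Sigma\preceq I+\hat C$. Thus $\mathrm{tr}(P\hat C)\ge k/2$, which is (9). In this case $\mathcal E$ is the whole probability space.

**Case $k\ge p$.** Let $g$ be the largest power of $4$ with $g\le\min\{k/p,\,10^{-16}/\epsilon^2\}$. Set
$$k_0=gp,\qquad\tau=\lfloor k/k_0\rfloor,\qquad k'=\tau k_0\in[k/2,k].$$
Let $D$ be the largest power of $4$ with $D\le k_0/(10\epsilon\sqrt g)$. Then $D\ge10^6k_0$.

The dataset consists of $\tau$ independent copies, on disjoint coordinates, of the following construction. There are $g$ blocks of $p$ head coordinates each, and there are tail coordinates $e_1,\dots,e_D$. For each $b\in[g]$ and $v\in[D]$, let $\sigma_{bv}$ be a random sign vector on head block $b$, and include the point
$$x_{bv}=\sigma_{bv}/\sqrt D+e_v/\sqrt g.$$
Then $n=\tau gD=O(k/\epsilon^2)$ and $d=k'+\tau D=O(k/\epsilon)$, and item 1 holds. The nonzero entries of $C$ are $\pm1/\sqrt{gD}$, so $\|C\|_F^2=k'/g$. Their number is
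$$F=k'D=\Omega\Big(\frac{kp}\epsilon\min\big\{\sqrt{k/p},\,1/\epsilon\big\}\Big)=\Omega(\Psi).$$

The tail block of $\Sigma$ is the identity of dimension $\tau D>2k$, so item 2 follows by interlacing. Let $W=gCC^\top-I_{k'}$, and let $Z$ keep only the entries of $W$ that lie within a single head block. Then
$$\Sigma=I+\hat C+(Z\oplus0).$$
The matrix $W$ has zero diagonal and vanishes between different copies. Each of its other entries has mean zero and variance $1/D$. Hence
$$\mathbb E\|W\|_F^2\le k'k_0/D\le10^{-6}k',\qquad\mathbb E\|Z\|_F^2\le k'p/D\le10^{-6}k'/g.$$
Let $\mathcal E$ be the event that $\|W\|_F^2\le10^{-4}k'$ and $\|Z\|_F^2\le10^{-4}k'/g$. By Markov's inequality, $\Pr[\mathcal E]\ge0.98$.

Assume $\mathcal E$ and put $a=k'/\sqrt g$. Then $\|W\|_*\le0.01k'$ and $\|Z\|_*\le0.01a$. Since $\sqrt{1+x}\ge1-|x|$ for $x\ge-1$,
$$\|C\|_*=g^{-1/2}\,\mathrm{tr}\big((I+W)^{1/2}\big)\ge0.99a.$$
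The spectrum of $\hat C$ consists of the $k'$ singular values of $C$, their negatives, and at least $k$ zeros. Therefore
$$\mathrm{top}_k(\Sigma)\ge k+\|C\|_*-\|Z\|_*\ge k+0.98a.$$
As $\mathrm{tr}\,\Sigma=k'+\tau D$, it follows that $\mathrm{tail}(\Sigma)\le\tau D\le a/(10\epsilon)$. A good $P$ thus satisfies
$$k+0.78a\le\mathrm{tr}(P\Sigma)\le k+\mathrm{tr}(P\hat C)+0.01a.$$
Hence $\mathrm{tr}(P\hat C)\ge0.77a$. Since $\sqrt k\,\|C\|_F\le\sqrt2\,a$, this proves (9). ∎
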